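# Tight Dependence on the Joint Action Space in Online Distributionally Robust Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic algorithms learn equilibria of distributionally robust Markov games (DRMGs) online with regret of order $\sqrt{NK}$, where $N$ is the number of joint actions and $K$ the number of episodes. Coarse correlated equilibria (CCE) can be found with a number of samples free of $N$, so one might expect the regret to improve as well. We prove that every online algorithm has CCE regret at least

$$\Psi(N,K)=\min\{K^{2/3},\ N^{1/7}K^{4/7},\ \sqrt{NK}\},$$

up to polylogarithmic factors in $N$, on games with polylogarithmically many states and steps. This holds for all total variation (TV) radii between zero and the inverse horizon. The known $\sqrt{NK}$ bound therefore has the optimal exponent of $N$ once $K\ge N^5$. For zero radius we also attain $\Psi(N,K)$ for every $K$, so the minimax regret has three regimes.

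## 1 Introduction

In a DRMG, each agent judges a joint policy by its worst return over a set of transition kernels. An online learner must find an equilibrium of such a game from its own trajectories, and it pays for every policy it executes along the way.

Farhat, Ghosh, Atia and Wang (2025) studied this problem and proposed the algorithm MORNAVI. Under TV uncertainty with failure states, their bound on the sum of the equilibrium gaps of the executed policies is

$$\tilde O\Big(\sqrt{\min\{\rho_{\min}^{-1},H\}\,H^2S\,NK}\Big),\qquad N=\prod_iA_i. \tag{1}$$

It covers Nash equilibria (NE), correlated equilibria (CE) and CCE. The factor $N$ is exponential in the number of agents, and they ask whether it can be removed.

For NE, some exponential dependence follows from query lower bounds (Rubinstein, 2016). For CCE, the evidence points the other way. Sample complexities free of $N$ are known online in nominal games (Wang et al., 2023; Cui et al., 2023) and with a generative model in DRMGs (Wang, 2026). Those methods, however, explore with policies that may be far from equilibrium. This leaves the question:

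***How must online equilibrium regret depend on the number of joint actions, when correlation is allowed?***

We make two contributions.

**A lower bound with the sharp exponent.** We construct DRMGs on which every algorithm has CCE regret $\Psi(N,K)/\mathrm{polylog}(N)$ (Theorem 1). For $K\ge N^5$ this matches (1) up to polylogarithmic factors. In particular, $\sqrt N$ in (1) cannot be replaced by $N^{1/2-\eta}$ for any $\eta>0$, whatever polynomial in $S$, $H$ and $\sum_iA_i$ is allowed in exchange.

**The minimax rate for every number of episodes.** For zero radius we attain $\Psi(N,K)$ for CE and CCE (Theorem 2). Thus $\sqrt{NK}$ can be improved below $K=N^5$, and the exponent $4/7$ is the true rate for $N^{3/2}\le K\le N^5$.

## 2 Problem Formulation

### 2.1 Distributionally Robust Markov Games

We use the model of Farhat et al. (2025). There are $m$ agents, $S$ states, $H$ steps and a fixed initial state. Agent $i$ has $A_i$ actions and a known reward $r_{i,h}(s,\mathbf a)\in[0,1]$. The nominal kernel $P^\star$ is unknown. A *failure state* is an absorbing state with zero rewards.

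**Robust values.** A *policy* $\pi$ assigns a distribution over joint actions, possibly correlated, to each step and state. Agent $i$ has a radius $\rho_i$, and its robust value satisfies $V^\pi_{i,H+1}=0$ and

$$V^\pi_{i,h}(s)=\mathbb E_{\mathbf a\sim\pi_h(s)}\Big[r_{i,h}(s,\mathbf a)+\inf_{P:\ \frac12\|P-P^\star_h(\cdot|s,\mathbf a)\|_1\le\rho_i}\mathbb E_PV^\pi_{i,h+1}\Big].$$

The game is *nominal* if all radii are zero.

**Equilibrium gaps.** The quantity $\mathrm{gap}_{\rm CCE}(\pi)$ is the largest gain in initial value that one agent can obtain by switching to its own Markov policy. The quantity $\mathrm{gap}_{\rm CE}(\pi)$ is the largest gain from applying maps $\phi_{h,s}$ to its recommended action. We have $\mathrm{gap}_{\rm CCE}\le\mathrm{gap}_{\rm CE}$, and the Nash gap is the CCE gap of a product policy.

**Online learning.** In episode $k$, a centralized and possibly randomized learner chooses a policy $\pi^k$, executes it under $P^\star$, and observes the trajectory. For each equilibrium notion,

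$$\mathrm{Regret}(K)=\sum_{k=1}^K\mathrm{gap}(\pi^k).$$

## 3 Coarse-to-Fine Optimistic Value Iteration

The algorithm is for nominal games. It has two accuracies, with $0<\epsilon\le\tau^2\le1$. It learns the whole game to the coarse accuracy $\tau$, and uses that model to keep exploration cheap while it finds one equilibrium to the fine accuracy $\epsilon$. We do not address computational cost.

### 3.1 Algorithm Design

The building block is a *stage learner* for a one-shot game with payoffs $u_i$ and noisy bandit feedback. Before round $t$ it publishes the distribution $\mu_t$ that it will play, values $U_{t,i}$, and a width $b_t$. With high probability,

$$\max_\phi u_i(\phi\diamond\mu_t)\le U_{t,i}\le u_i(\mu_t)+b_t,\qquad \sum_tb_t^2\le\mathrm{poly}\Big(\sum_iA_i,\log\frac K\delta\Big), \tag{2}$$

where $\phi\diamond\mu$ applies $\phi$ to agent $i$'s action. Lemma 9 constructs such a learner.

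Write $p_h^\pi(s)$ for the probability that $\pi$ visits $s$ at step $h$.

**Stage 1: Coarse model.** Use reward-free exploration to obtain a model whose CE gaps $\widehat{\rm gap}$ and visit probabilities $\hat p$ are accurate to $\tau$ for all policies. If $\tau=1$, skip this stage and omit rule (b) below.

**Stage 2: Backward sweeps.** Keep a number $\omega_{h,s}$, initially $0$, and a policy $\psi_{h,s}$ for each $(h,s)$. A sweep treats $h=H,\dots,1$ in turn.

At step $h$, start a fresh stage learner at every state $s$, for the payoffs $r_{i,h}(s,\cdot)+P_h^\star\overline V_{i,h+1}(s,\cdot)$, with $\overline V_{i,H+1}=0$. Payoffs are divided by $H$ on input and outputs are scaled back. The current outputs define

$$\pi_h(s)=\mu,\qquad \overline V_{i,h}(s)=\min\{U_i,H-h+1\},\qquad b_h(s)=\min\{b,H\}.$$

As long as one of the following rules applies to some $s$, run one episode by that rule. If the episode visits $(h,s)$, give the observed transition to the learner at $s$.

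- **(a)** If $b_h(s)\min\{\omega_{h,s},\tau\}>\epsilon$, execute $\psi_{h,s}$ before step $h$ and $\pi$ from step $h$ on.
- **(b)** If some $\pi'$ agrees with $\pi$ from step $h$ on and satisfies $\widehat{\rm gap}(\pi')\le8SH^2\tau$, $\hat p^{\pi'}_h(s)\ge2\tau$ and $\hat p^{\pi'}_h(s)b_h(s)>\epsilon$, execute $\pi'$.

When neither rule applies, freeze step $h$.

**Stage 3: Test and commit.** After a sweep, execute $\pi$ for $\tilde O(1/\epsilon)$ episodes and record the visit frequencies $\tilde p_h(s)$. If $\tilde p_h(s)>2\omega_{h,s}+\epsilon$ for some $(h,s)$, set $\omega_{h,s}=\tilde p_h(s)$ and $\psi_{h,s}=\pi$, and start a new sweep. Otherwise execute $\pi$ in all remaining episodes.

## 4 Hardness of Online Learning

**Theorem 1 (Lower bound).** *There are absolute constants $m_0$ and $C$ with the following property. Let $m\ge m_0$, $N=2^m$, $H=m^4$, $K\ge1$ and $\rho_1,\dots,\rho_m\in[0,1/H]$. For every online algorithm there is a DRMG with these radii, two actions per agent, at most $m^4$ states and a failure state, on which*

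$$\mathbb E[\mathrm{Regret}_{\rm CCE}(K)]\ \ge\ m^{-C}\,\Psi(N,K).$$

*The same bound follows for CE and Nash regret.*

The game hides about $N$ random *keys*, one at each vertex of a binary tree. A key is a joint action of almost all the agents. Every policy with gap well below $\epsilon$ must display the key of the root.

Each key can be read from a faint hint in about $\epsilon^{-2}$ episodes. The hint lies behind a gate, and opening the gate creates a gap of about $\tau\gg\epsilon$ unless the policy displays that key or certain other keys. The learner has four options.

1. It can give up on the root, at cost $\epsilon K$.
2. It can force the gates, at cost $\tau/\epsilon^2$.
3. It can search for a key among all joint actions, at cost $N/(\epsilon+\tau^2)$.
4. It can collect the keys in order, which takes $N/\epsilon^2$ episodes and is ruled out by taking $\epsilon\ll\sqrt{N/K}$.

Balancing these costs gives $\Psi$.

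The main difficulty is the third cost. If a wrong key simply changed a frequently observed payoff by $\tau$, one test would cost $1/\tau$, and the balance would give only $N^{1/4}\sqrt K$. We instead use a chain of rarely executed inspections whose stakes double from $\epsilon$ to $\tau$. Opening a gate with a wrong key still costs $\tau$ per episode, but detecting that a key is wrong costs $1/(\epsilon+\tau^2)$. Appendix B gives the proof.

## 5 Theoretical Guarantees

### 5.1 Regret Bound for Nominal Games

**Theorem 2 (Upper bound).** *For every $K$ and $\delta\in(0,1/2)$ there is an algorithm that, on every nominal game and with probability at least $1-\delta$, satisfies*

$$\mathrm{Regret}_{\rm CE}(K)\le\mathrm{poly}\Big(S,H,\sum_iA_i,\log\frac K\delta\Big)\,\Psi(N,K).$$

The proof is in Appendix C.

### 5.2 Minimax Regret

Theorem 1, Theorem 2 with $\delta=1/(3K)$, and the bound (1) give the following.

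**Corollary 3.** *Consider games with $m$ two-action agents, $S\le m^4$, $H=m^4$ and a failure state. Up to factors polynomial in $\log(NK)$, the minimax expected CCE and CE regret at radius zero is:*

| Episodes | $K\le N^{3/2}$ | $N^{3/2}\le K\le N^5$ | $K\ge N^5$ |
|---|---|---|---|
| Regret | $K^{2/3}$ | $N^{1/7}K^{4/7}$ | $\sqrt{NK}$ |

*The last column also holds for all radii in $[0,1/H]$, and for Nash regret.*

## 6 Comparison with Prior Works and Discussion

The table omits logarithms and polynomials in $S$, $H$ and $\sum_iA_i$.

| Work | Setting | Result |
|---|---|---|
| Liu et al. (2021) | online, nominal | regret at most $\sqrt{NK}$ |
| Farhat et al. (2025) | online, TV | regret at most $\sqrt{NK}$ |
| Wang et al. (2023); Cui et al. (2023) | online, nominal | $\epsilon$-CCE in $\epsilon^{-2}$ episodes, hence regret $K^{2/3}$ by explore-then-commit |
| Wang (2026) | generative, TV | $\epsilon$-CCE in $\epsilon^{-4}$ samples |
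| **Theorem 1** | online, TV radii in $[0,1/H]$ | CCE regret at least $\Psi(N,K)$ |
| **Theorem 2** | online, nominal | CE regret at most $\Psi(N,K)$ |

Farhat et al. (2025) also state a lower bound of order $\sqrt{NK}$, for Nash regret only. Their argument treats the joint actions as bandit arms, one of which is better than the rest. In that instance, any joint action that differs from the best one in two coordinates is already an exact NE, so the bandit bound does not bound the equilibrium gap. Theorem 1 proves this rate, up to polylogarithmic factors and for $K\ge N^5$, for the weakest of the three notions.

They suggest that the dependence on $N$ comes from estimating worst-case expectations. Our construction finds a cause that is present even at radius zero. Changing the policy at a late step changes the incentives at earlier steps, so an inexpensive route to the late step has to be learned again.

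## 7 Conclusion

The dependence of MORNAVI's TV regret bound on the joint action space is optimal for large $K$, even for CCE. At radius zero, the minimax rate for every $K$ is $\Psi(N,K)$.

We do not prove a matching upper bound for positive radii when $K<N^5$, or a lower bound for radii of constant order. Our lower bound concerns Markov executed policies, as in the regret of Farhat et al. (2025).

## Appendix A. Related Works

**Robust learning.** Lu et al. (2024) showed that online TV-robust learning needs a condition such as a failure state. Shi et al. (2024) and Gai and Shi (2026) avoid the dependence on $N$ under a different, policy-dependent uncertainty set.

**Lower bounds.** Foster et al. (2023) prove hardness for independent learners. Hart and Nisan (2018) prove exponential query bounds for exact CE and for deterministic algorithms. Here the learner is centralized and randomized, and approximate equilibria need few samples.

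The use of agents as circuit gates comes from Daskalakis et al. (2009), and in stochastic games from Daskalakis et al. (2023). The trade-off between costly informative actions and a long inexpensive search also appears in sparse linear bandits (Hao et al., 2020).

**Algorithms.** Rule (a) and the restarts adapt the policy covers of Daskalakis et al. (2023), Wang et al. (2023) and Cui et al. (2023). Our stage learner is an optimistic bandit version of the cutting-plane method of Papadimitriou and Roughgarden (2008), which rests on an identity of Hart and Schmeidler (1989).

## Appendix B. Hardness of Multi-Agent Online Learning

In this appendix $m$ is large. Both $x\lesssim y$ and $x=O^*(y)$ mean $x\le m^Cy$ for an absolute constant $C$. Terms $o(1)$ tend to zero as $m\to\infty$, uniformly in all other parameters.

### B.1 The "Tree of Locks" Game

We first define a nominal game on an acyclic graph, with payments in $[-1,1]$. Step 5 of Section B.2 turns it into a DRMG.

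**Parameters and agents.** Let $d=m-7$, $L=d-1$ and $\kappa=m^{-2}$. Fix $\epsilon>0$ and an integer $1\le J\le m$. Put $\tau_j=2^j\epsilon$ and assume $\tau:=\tau_J\le1/8$.

All actions are $\pm1$. Agents $1,\dots,d$ form the *register*, and their joint action is a string $w\in\{\pm1\}^d$. The other seven agents are $\mathsf G,\mathsf Z,\mathsf T,\mathsf B,\mathsf Y,\mathsf U,\mathsf X$. Each of them is the only agent whose action matters at the nodes bearing its letter, and its action matters nowhere else.

A choice from a menu is implemented by a chain of binary nodes, each meaning "take this option or go on". Any distribution on the menu can be realized in this way.

**Keys.** An *address* of level $\ell\in[L]$ is a vector $c=(c_0,\dots,c_{\ell-1})\in\{\pm1\}^\ell$ with $c_0=1$. The *root* is the address $(1)$.

A *table* $\theta$ assigns distinct keys $\theta(c)\in\{\pm1\}^d$ to some of the addresses. It is *full* if every address has a key. Set $\theta(c)=0$ if $c$ has no key. Let $c^\ell(w)$ be the level-$\ell$ address with key $w$, or the zero vector if there is none.

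A string that is not a key is *blank*. There are $2^L-1$ addresses, so at least $2^{d-1}$ strings are blank.

**Conventions.** Unlisted payments are zero, and play stops with the unassigned probability. A *coin for agent $\mathsf A$ with bias $\eta$* consists of moves, with probabilities $\kappa(1\pm\eta)/2$, to two final nodes that pay $\mathsf A$ the amounts $\pm1$. Its expected payment is $\kappa\eta$.

**Nodes.** For each $\ell\in[L]$, $i\in[d]$ and $j\in[J]$ there are the following nodes. The letter $a$ denotes the binary action of the agent who moves.

- **Gate $G_\ell$.** It pays $\kappa a(20m+\frac14-L+\ell)$ to $\mathsf G$. It moves to $Z_\ell$ with probability $20m\kappa(1+a)$. It moves to each $Z_t$ with $t>\ell$, and to each $X_{\ell,i}$, with probability $\kappa(1+a)$.
- **Flag $Z_\ell$.** It pays $a$ to $\mathsf G$, to $\mathsf B$ and to register agent $\ell$. It pays $-\kappa a/2$ to $\mathsf Z$. It moves to $T_{\ell,1}$ with probability $\kappa(1+a)$. An extra final node $Z_0$ pays $1$ to $\mathsf B$.
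- **Throttle $T_{\ell,j}$.** Agent $\mathsf T$ chooses $\xi\in\{0,\dots,2m\}$ and receives $\kappa^22^{-j}(2m-\xi)$. Play moves to $B_{\ell,j}$ with probability $2^{-\xi}$, and otherwise to $E_\ell$.
- **Checkpoint $B_{\ell,j}$.** Agent $\mathsf B$ either *passes*, moving to $T_{\ell,j+1}$, or *inspects*, moving to a node $I_{\ell,j,t,\sigma}$ of its choice with $0\le t<\ell$ and $\sigma=\pm1$. The node $T_{\ell,J+1}$ has no choice. It pays $1$ to $\mathsf Z$ and moves to $E_\ell$.
- **Exit $E_\ell$.** It moves to each $Y_{\ell,i}$, and to each $Z_t$ with $0\le t<\ell$, with probability $\kappa$.
- **Inspection $I_{\ell,j,t,\sigma}$.** The register plays $w$. The node pays $-1$ to $\mathsf T$ and $\kappa(d-\tau_j/4)$ to $\mathsf B$. It moves as $E_\ell$ does, except that each $Y_{\ell,i}$ has probability $\kappa(1+w_i)$ and the single flag $Z_t$ has probability $\kappa(1+\sigma\tau_j)$. It also has a coin for $\mathsf B$ with bias $-\sigma\tau_jc^\ell_t(w)$.
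- **Display $Y_{\ell,i}$.** It pays $a$ to register agent $i$ and $-a$ to $\mathsf B$. It moves to $U_{\ell,i}$ with probability $\kappa(1+a)$.
- **Relay $U_{\ell,i}$.** It pays $a$ to $\mathsf Y$ and moves to $X_{\ell,i}$ with probability $\kappa\epsilon(1+a)$.
- **Reader $X_{\ell,i}$.** It pays $a$ to $\mathsf U$ and moves to $M_{\ell,i}$ with probability $\kappa(2+a)$.
- **Hint $M_{\ell,i}$.** The register plays $w$, and we say that it *asks for* the address $c=(1,w_1,\dots,w_{\ell-1})$. The node moves to $Z_t$ with probability $\kappa(1+w_t)$ for $1\le t<\ell$. It has a coin for $\mathsf X$ with bias $\epsilon\,\theta_i(c)$.

The start node moves uniformly to one of the nodes $G_\ell,Z_\ell,T_{\ell,1},Y_{\ell,i},U_{\ell,i}$. Each of these is therefore visited with probability at least $1/(2m^2)$.

The throttles, checkpoints, inspections and exit of level $\ell$ form *lock $\ell$*, which can be entered only at $T_{\ell,1}$.

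The graph is acyclic. The gates come first, followed by the levels $L,L-1,\dots,1$, each in the order flag, lock, displays, relays, readers, hints. An episode asks for at most one address per level. Only the coin biases depend on $\theta$.

**Incentives.** Fix a policy $\pi$ and let $g$ be its CCE gap. Let $z_\ell,y_{\ell,i},u_{\ell,i},x_{\ell,i}$ be the mean actions at the corresponding nodes, with $z_0=1$.

For play started at $T_{\ell,1}$, let $q_j$ and $e_j$ be the probabilities of passing and of inspecting at checkpoint $j$, with $q_0=1$. The level is suppressed in this notation. Define

$$D_\ell(w)=\sum_{i=1}^d(1-w_iy_{\ell,i}),\qquad \Gamma_\ell=20m(1+z_\ell)+\tfrac14-\sum_{t>\ell}(1-z_t).$$

A passage through a lock, or through any other node except the start, pays at most $1+o(1)$ in absolute value and continues with probability $O(m\kappa)=o(1)$. Hence all values are at most $2$ in absolute value.

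Two finer estimates follow from the definitions. Agent $\mathsf X$ is paid only by the hint coins, so its values outside their final nodes are at most $2\kappa\epsilon$ in absolute value. The values of $Y_{\ell,i}$ to agent $i$ and to $\mathsf B$ are $y_{\ell,i}$ and $-y_{\ell,i}$, up to $O(\kappa^2\epsilon)$.

At each node in the following table, the agent's action value is $a\Delta$ plus a term that does not depend on its own action $a$. We call $\Delta$ the *drive*. The estimates above give:

| Node | Agent | Drive |
|---|---|---|
| $G_\ell$ | $\mathsf G$ | $\kappa(\Gamma_\ell+o(1))$ |
| $Z_\ell$ | $\mathsf Z$ | $\kappa(q_J-\frac12+o(1))$ |
| $Y_{\ell,i}$ | $\mathsf Y$ | $\kappa(u_{\ell,i}+o(1))$ |
| $U_{\ell,i}$ | $\mathsf U$ | $\kappa\epsilon(x_{\ell,i}+o(1))$ |
| $X_{\ell,i}$ | $\mathsf X$ | $\kappa^2\epsilon(\mathbb E\,\theta_i(c)+o(1))$, where $c$ is asked at $M_{\ell,i}$ |
| $M_{\ell,i}$ | register agent $t<\ell$ | $\kappa(z_t+o(1))$ |
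| $I_{\ell,j,t,\sigma}$ | register agent $i$ | $\kappa(y_{\ell,i}+o(1)\epsilon)$ |

Inside lock $\ell$ we measure each agent's value relative to its value at $E_\ell$. An inspection is then worth between $-2$ and $-\frac12$ to $\mathsf T$. To $\mathsf B$, the node $I_{\ell,j,t,\sigma}$ with string $w$ is worth

$$\kappa\Big[D_\ell(w)+\tau_j\Big(\sigma\big(z_t-c_t^\ell(w)\big)-\tfrac14+o(1)\Big)\Big]. \tag{3}$$

### B.2 Proof of Theorem 1

Call $c'$ a *prerequisite* of $c$ if it is obtained by appending to $c$ one entry $-1$ and then any number, possibly zero, of entries $+1$. We use three properties, proved in Section B.3. We also use $g\ge0$, from Lemma 7.

**Lemma 4 (Equilibria display the root key).** *There is an absolute constant $C_0$ such that, if $\theta$ is full and $g\le m^{-C_0}\epsilon$, then $(\operatorname{sign}y_{1,i})_{i\le d}=\theta(\mathrm{root})$.*

**Lemma 5 (Forcing a gate is costly).** *If neither $c$ nor a given prerequisite $c'$ of $c$ has a key, then an episode asks for $c$ with probability $\lesssim(g+\epsilon)/\tau$.*

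**Lemma 6 (Searching is costly).** *For every table,*

$$\sum_{\ell,j}\tau_j^2\,\Pr[\text{a blank string is played at some }I_{\ell,j,t,\sigma}]\lesssim(\epsilon+\tau^2)(g+\epsilon).$$

**Step 1: Parameters.** Let $\epsilon_0=\Psi(N,K)/K$. Then

$$1\le K\epsilon_0^2\le N,\qquad K\epsilon_0^3\le1,\qquad K^3\epsilon_0^7\le N.$$

For a large absolute constant $C_1$, set $\epsilon=m^{-C_1}\epsilon_0$ and $J=\max\{1,\lceil\log_2(K\epsilon_0^2)\rceil\}$. Then $J\le m$ and $K\epsilon_0^2\le2^J\le2K\epsilon_0^2$. Consequently $\tau\le1/8$ and

$$K\epsilon^3/\tau\le m^{-2C_1},\qquad K\epsilon(\epsilon+\tau^2)\le2m^{-2C_1}N. \tag{4}$$

Suppose, for a contradiction, that some algorithm has expected regret at most $m^{-C_1}\epsilon K$ for every table, full or not. In particular,

$$\mathbb E\sum_k\big(g(\pi^k)+\epsilon\big)\le2\epsilon K. \tag{5}$$

Draw $\theta$ uniformly among the full tables. Let $n_0=\lceil m^{-5}\epsilon^{-2}\rceil$, and let $\mathcal A_c$ be the event that $c$ is asked for at least $n_0$ times.

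**Step 2: Deleting keys is hard to notice.** Fix a set $F$ of one or two addresses. Let $\theta'$ be $\theta$ with their keys deleted. Stop the interaction after the first episode in which a member of $F$ has been asked for $n_0$ times, or after episode $K$. Let $P_{\theta'}$ and $P_\theta$ be the laws of the stopped record of policies and trajectories.

The two games differ only in the coins of the hints for $F$, and in the coins of inspections at which a deleted key is played. These coins have bias zero under $\theta'$. Changing a bias from $0$ to $\eta$ contributes at most $\eta^2$ to the relative entropy.

By the chain rule, the hints contribute at most $2n_0\epsilon^2\le4m^{-5}$ to $\mathrm{KL}(P_{\theta'}\|P_\theta)$.

Given $\theta'$, each deleted key is uniform on the at least $2^{d-1}$ blank strings of $\theta'$. Lemma 6 and (5), applied to $\theta'$, therefore bound the average contribution of the inspections by $O^*(K\epsilon(\epsilon+\tau^2)/N)$.

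By (4), the average relative entropy is at most $m^{-4}$ when $C_1$ is large. Pinsker's and Jensen's inequalities give

$$\mathbb E_\theta\,\mathrm{TV}(P_{\theta'},P_\theta)\le m^{-2}. \tag{6}$$

**Step 3: The root is asked for often.** Take $F=\{\mathrm{root}\}$. Let $\mathcal B$ be the event that $(\operatorname{sign}y_{1,i})_i=\theta(\mathrm{root})$ for more than half of the $K$ executed policies. Lemma 4 and Markov's inequality give

$$\Pr[\mathcal B]\ge1-2m^{C_0-C_1}\ge1-m^{-2}.$$

For fixed $\theta$, the event $\mathcal B\setminus\mathcal A_{\rm root}$ is determined by the stopped record. Given $\theta'$, a record generated under $\theta'$ is independent of the deleted key. At most one string has a majority, so the event has probability at most $2^{1-d}$ in that experiment. By (6),

$$\Pr[\mathcal A_{\rm root}]\ge1-3m^{-2}.$$

**Step 4: So are all its iterated prerequisites.** Let $c'$ be a prerequisite of $c$, and take $F=\{c,c'\}$. On $\mathcal A_c\setminus\mathcal A_{c'}$, the stopped record contains $n_0$ requests for $c$.

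Under $\theta'$, Lemma 5, (5) and Markov's inequality bound the probability of such a record by

$$O^*\big(\epsilon K/(\tau n_0)\big)=O^*(K\epsilon^3/\tau)\le m^{-2}.$$

Hence (6) gives $\Pr[\mathcal A_c\setminus\mathcal A_{c'}]\le2m^{-2}$.

Every address with $c_1=-1$ is reached from the root by at most $L$ prerequisite steps. To see this, repeatedly delete the last $-1$ and everything after it. Including the root, there are $2^{L-1}=2^{-9}N$ such addresses. Each satisfies

$$\Pr[\mathcal A_c]\ge1-(2L+3)m^{-2}\ge\tfrac12.$$

The expected number of requests is thus at least $2^{-10}Nm^{-5}\epsilon^{-2}$. There are at most $LK$ requests, which contradicts (4).

So some table forces expected regret greater than $m^{-C_1}\epsilon K=m^{-2C_1}\Psi(N,K)$.

**Step 5: Embedding in a DRMG.** The graph has $O(m^3)$ nodes. Number them in topological order. The state is the next node to be executed, or "stopped". Node $h$ is executed at step $h$. At other steps the state waits, with zero payments.

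Add an absorbing state $\top$ with reward $1$ for all agents, and a failure state. From every old state, move to $\top$ with probability $1/H$ and otherwise move as before. With $\gamma=1-1/H$, replace a payment $v$ at step $h$ by the reward $\frac12+\frac12\gamma^{H-h}v$.

By backward induction, under any policy $\top$ has the largest robust value and the failure state has the smallest. Since $\rho_i\le1/H$, agent $i$'s worst-case kernel moves mass $\rho_i$ from $\top$ to the failure state.

The robust value of an old state at step $h$ is therefore a constant, depending only on $i$ and $h$, plus $\frac12\gamma^{H-h}$ times its value in the graph. So the robust CCE gap equals $\frac12\gamma^{H-1}g\ge g/6$.

A trajectory of the DRMG can be simulated from one of the graph by sending it to $\top$ at an independent time. Any learner for the DRMG thus yields a learner for the graph with at most six times its regret. ∎

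### B.3 Proofs of the Key Lemmas

These proofs use the two auxiliary lemmas of Section B.4.

Say that level $\ell$ is *matched to* a level-$\ell$ address $c$ if $c$ has a key, $D_\ell(\theta(c))\le\frac34$, and $|z_t-c_t|\le\frac12$ for all $t<\ell$. If there is no such $c$, the level is *unmatched*.

**Proof of Lemma 4.** Take $C_0$ so large that every term $O^*(g/\epsilon)$ below is $o(1/m)$. Call flag $t$ *clean* if $|z_t|\ge7/8$.

*Claim.* Suppose that the flags $t<\ell$ are clean, with sign vector $c$, and that $\Gamma_\ell\ge1/8$. Then $D_\ell(\theta(c))\lesssim g$ and $1-z_\ell\lesssim g$.

We apply Lemma 7 along the table of drives.

- The gate plays $+1$ with probability $1-o(1)$. So every reader and hint of level $\ell$ is visited with probability $\gtrsim1$.
- Every such hint asks for $c$ with probability $1-o(1)$.
- The drive at $X_{\ell,i}$ then has sign $\theta_i(c)$ and size $\gtrsim\epsilon$. So $x_{\ell,i}=\theta_i(c)+o(1)$, and in turn $u_{\ell,i}=\theta_i(c)+o(1)$.
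- The drive at $Y_{\ell,i}$ has that sign and size $\gtrsim1$. So $D_\ell(\theta(c))\lesssim g$.
- Inspections in lock $\ell$ with $w\ne\theta(c)$ therefore have total probability $\lesssim g$.

At $w=\theta(c)$, the bracket in (3) is at most $O^*(g)-\tau_j/10$, and at any $w$ it is at most $3m$. So the relative value of $\mathsf B$ at $T_{\ell,1}$ is at most $O^*(g)-\frac\kappa{10}\sum_j\tau_je_j$. Always passing has relative value zero. Lemma 7 gives

$$\sum_j\tau_je_j\lesssim g. \tag{7}$$

Let $f_j$ be the probability that throttle $j$, when reached, chooses $\xi\ge1$. Let $\mathsf T$ replace $\xi$ there by $\max\{\xi-1,0\}$. This earns an extra $\kappa^22^{-j}q_{j-1}f_j$. It also multiplies the contribution of the rest of the lock by a factor in $[1,2]$, and that contribution is at least $-2\sum_{j'\ge j}e_{j'}$. By Lemma 7 and (7),

$$q_{j-1}f_j\lesssim2^j(g+g/\tau_j)\lesssim g/\epsilon.$$

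Hence $1-q_J\le\sum_j(e_j+q_{j-1}f_j)=o(1)$. The drive at $Z_\ell$ is at least $\kappa/4$, so $1-z_\ell\lesssim g$. This proves the claim.

We now show by induction on $\ell$ that all flags are clean. If $z_\ell\le-7/8$, there is nothing to prove. Otherwise $\Gamma_\ell\ge20m/8-2m\ge1/8$, and the claim gives $z_\ell\ge7/8$.

Finally, $\Gamma_L\ge1/4$, so the claim applies at level $L$. If it applies at all levels $t>\ell$, then $\Gamma_\ell\ge\frac14-O^*(g)\ge\frac18$, so it applies at level $\ell$. At level $1$ it gives $D_1(\theta(\mathrm{root}))=o(1)$. ∎

**Proof of Lemma 5.** We may assume $(g+\epsilon)/\tau\le m^{-C}$ for a large constant $C$, since otherwise the bound is trivial.

At an unmatched level $t$, Lemma 8(ii) gives $q_J\le1/4$. The drive at $Z_t$ is then at most $-\kappa/5$, so $1+z_t\lesssim g$. Thus

$$\text{level }t\text{ is unmatched}\ \Longrightarrow\ 20m(1+z_t)\le\tfrac18. \tag{8}$$

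Let $c$ and $c'$ have levels $\ell$ and $\ell'$.

*Case 1: level $\ell$ or $\ell'$ is matched to an address that does not begin with $c$.* Then $c_tz_t\le-\frac12$ for some $1\le t<\ell$. Asking for $c$ makes agent $t$ act against a drive of size at least $\kappa/3$. By Lemma 7, this has probability $\lesssim g$.

*Case 2: otherwise.* Since $c$ has no key, level $\ell$ is unmatched, and (8) applies to it.

Suppose that $z_t>\frac12$ for all $t>\ell$. Then (8) shows that level $\ell'$ is matched. The matching address begins with $c$, has entry $-1$ at position $\ell$, and has entries $+1$ afterwards. It is therefore $c'$, which has no key. This is a contradiction.

So $z_t\le\frac12$ for some $t>\ell$, and $\Gamma_\ell\le\frac18+\frac14-\frac12=-\frac18$. The gate plays $+1$ with probability $\lesssim g$. The only other route to a level-$\ell$ hint goes through a relay and has probability at most $2\kappa\epsilon$. ∎

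**Proof of Lemma 6.** Fix a level $\ell$.

If it is matched to $c$, then $\theta_i(c)y_{\ell,i}\ge\frac14$ for every $i$. A blank string makes some register agent act against a drive of size at least $\kappa/5$. By Lemma 7, the level contributes $\lesssim\tau^2g$.

If it is unmatched, the two parts of Lemma 8 give, for each $j$,

$$\tau_j^2e_j\le2\epsilon\,\tau_{j-1}q_{j-1}+4m^2\tau^2g\lesssim\epsilon(g+\epsilon)+\tau^2g.$$

Summing over $j$ and $\ell$ finishes the proof. ∎

### B.4 Auxiliary Lemmas

**Lemma 7 (Local deviations).** *We have $g\ge0$. For each node $v$ and agent in the table of drives,*

$$\Pr[v\text{ is visited}]\cdot\mathbb E\big[\,|\Delta|-a\Delta\,\big]\le g.$$

*Moreover, neither $\mathsf T$ nor $\mathsf B$ can raise its value at $T_{\ell,1}$ by more than $2m^2g$ by changing its choices in lock $\ell$.*

*Proof.* First let the agent draw its actions independently from its marginals under $\pi$. For the seven named agents, this changes no transition or payment probability.

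For a register agent, all payments and all transitions other than coins are sums of functions of single actions. Coins end play and pay nothing to the register. So its values, and the visit probabilities of all non-coin nodes, are unchanged. In particular $g\ge0$.

Now let the agent also play its best action at $v$. Its gain is the left side of the display.

The last assertion follows in the same way. The lock is entered only at $T_{\ell,1}$, and this happens with probability at least $1/(2m^2)$. ∎

**Lemma 8 (Locks).** *In every lock:*

1. *(i) $\sum_{j'\ge j}e_{j'}\le2^{-j}q_{j-1}+4m^2g$ for $1\le j\le J$.*
2. *(ii) If the level is unmatched, then $\tau_jq_j\lesssim g+\epsilon$ for $0\le j\le J$.*

*Proof.* (i) The stages $j,\dots,J$ contribute at most

$$2\kappa2^{-j}q_{j-1}-\tfrac12\sum_{j'\ge j}e_{j'}$$

to the relative value of $\mathsf T$. If it chooses $\xi=2m$ at stage $j$, they contribute at least $-2\cdot2^{-2m}q_{j-1}$. Apply Lemma 7 and use $4\kappa2^{-j}+4\cdot2^{-2m}\le2^{-j}$.

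(ii) The case $j=0$ is trivial, so fix $j\ge1$. Let

$$D_0=\min_wD_\ell(w)=\sum_i(1-|y_{\ell,i}|).$$

*The value of passing.* We have $D_\ell(w)-D_0=\sum_i(|y_{\ell,i}|-w_iy_{\ell,i})$. Summing Lemma 7 over the register agents and the inspection nodes of the lock gives

$$\mathbb E\big[\mathbf 1\{\text{inspection}\}\,(D_\ell(w)-D_0)\big]\lesssim g+\epsilon.$$

By (i), $\sum_{j'>j}e_{j'}\le q_j/2+4m^2g$ and $\sum_{j'}\tau_{j'}e_{j'}\lesssim g+\epsilon$. By (3), the stages after $j$ therefore contribute at most $\kappa q_jD_0/2+O^*(g+\epsilon)$ to the relative value of $\mathsf B$.

*The value of inspecting.* We find $(t,\sigma)$ for which the bracket in (3) is at least $D_0/2+\tau_j/5$ for every $w$.

If $D_\ell(w)>\frac34$, every choice works, because the bracket is at least $D_0/2+\frac38-2.3\,\tau_j$ and $\tau_j\le\frac18$.

At most one string has $D_\ell(w)\le\frac34$. For that string, some $t$ satisfies $|z_t-c^\ell_t(w)|>\frac12$. If $w$ is a level-$\ell$ key, this holds because the level is unmatched. Otherwise it holds for $t=0$. Choose this $t$, and let $\sigma$ be the sign of the difference.

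*The deviation.* Replacing "pass" at checkpoint $j$ by this inspection gains at least $\kappa q_j\tau_j/5-O^*(g+\epsilon)$. Lemma 7 completes the proof. ∎

## Appendix C. Proof of the Regret Bound

Here $\lesssim$ hides polynomials in $S$, $H$, $\sum_iA_i$ and $\log(K/\delta)$.

We use the martingale Chernoff bound. For adapted variables in $[0,B]$, with probability $1-\delta$ and at all times, the sum of their conditional means is at most twice their sum plus $O(B\log(1/\delta))$.

### C.1 Proof of Theorem 2

**Coarse model.** Jin et al. (2020, Theorem 3.3 and Lemma 3.6) show the following for an MDP with $N$ actions. After $\lesssim N/\tau^2$ episodes, with high probability, their empirical model evaluates every Markov policy under every reward function in $[0,1]$ to within $\tau/2$.

A modified policy is again a Markov policy, and a visit probability is a value. So Stage 1 delivers the stated accuracy with regret $\lesssim N/\tau^2$.

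**Good event.** Each restart makes some $\omega_{h,s}\le1$ exceed twice its old value plus $\epsilon$. Hence there are $O(SH\log(2/\epsilon))$ sweeps.

By a union bound, we may assume that all stage learners satisfy (2). By Chernoff's bound, we may also assume that all tests satisfy $\tilde p\le2p+\epsilon/2$ and $p\le2\tilde p+\epsilon$. Then

$$p_h^{\psi_{h,s}}(s)\ge\omega_{h,s}/4\quad\text{always},\qquad p^\pi_h(s)\le4\omega_{h,s}+3\epsilon\quad\text{for the committed }\pi. \tag{9}$$

**Cost of the sweeps.** Consider the sum of $b_h(s)^2$ over the samples received by one stage learner. By (2), it is $\lesssim1$.

An episode under rule (a) adds to this sum, in conditional expectation, at least

$$\frac{\omega_{h,s}}4\cdot\frac{\epsilon^2}{\min\{\omega_{h,s},\tau\}^2}\ge\frac{\epsilon^2}{4\tau}.$$

Under rule (b) we have $p\ge\hat p/2$, so an episode adds at least $\epsilon^2/2$.

By the martingale Chernoff bound, there are $\lesssim\tau/\epsilon^2$ episodes of type (a), each with gap at most $H$. There are $\lesssim1/\epsilon^2$ episodes of type (b), each with gap at most $9SH^2\tau$. The tests use $\lesssim1/\epsilon\le\tau/\epsilon^2$ episodes. The total cost is $\lesssim\tau/\epsilon^2$.

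**The committed policy.** By (2) and backward induction, $\overline V_{i,h}$ dominates agent $i$'s value under every modification of $\pi$. Also,

$$\overline V_{i,h}(s)\le\mathbb E_{\pi_h(s)}\big[r_{i,h}+P^\star_h\overline V_{i,h+1}\big]+b_h(s).$$

Unrolling this inequality gives

$$\mathrm{gap}_{\rm CE}(\pi)\le\sum_{h,s}p_h^\pi(s)\,b_h(s). \tag{10}$$

We use (10) twice. Rule (a) failed when step $h$ was frozen, so $\omega_{h,s}b_h(s)\le\epsilon/\tau\le\tau$. By (9) and (10), $\mathrm{gap}_{\rm CE}(\pi)\le7SH^2\tau$. Thus $\pi$ itself met the gap condition of rule (b) at the moment each step was frozen.

Now fix $(h,s)$.

- If $p^\pi_h(s)>3\tau$, then $\hat p^\pi_h(s)\ge2\tau$ and $p_h^\pi(s)\le2\hat p_h^\pi(s)$. Rule (b) failed, so $p^\pi_h(s)b_h(s)\le2\epsilon$.
- Otherwise, (9) gives $p^\pi_h(s)\le4\min\{\omega_{h,s},\tau\}+3\epsilon$. Rule (a) failed, so $p_h^\pi(s)b_h(s)\le7H\epsilon$.

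By (10), $\mathrm{gap}_{\rm CE}(\pi)\le7SH^2\epsilon$. Altogether,

$$\mathrm{Regret}_{\rm CE}(K)\lesssim\frac N{\tau^2}\,\mathbf 1\{\tau<1\}+\frac\tau{\epsilon^2}+\epsilon K.$$

**Choice of parameters.**

- For $K\le N^{3/2}$, take $\tau=1$ and $\epsilon=K^{-1/3}$. The regret is $\lesssim K^{2/3}$.
- For $N^{3/2}<K\le N^5$, take $\tau=N^{3/7}K^{-2/7}$ and $\epsilon=N^{1/7}K^{-3/7}$. Then $\epsilon\le\tau^2\le1$, and all three terms equal $N^{1/7}K^{4/7}$.
- For $K>N^5$, use Multi-Nash-VI, whose CE regret is $\tilde O(\sqrt{H^4S^2NK})$ with high probability (Liu et al., 2021). ∎

### C.2 Key Lemma

**Lemma 9 (Stage learner).** *Let $u_i$ take values in $[0,1]$, and suppose that playing $\mathbf a$ returns a fresh unbiased $[0,1]$-valued sample of each $u_i(\mathbf a)$. There is a learner that, with probability at least $1-\delta$, satisfies (2) for all $t\le K+1$.*

*Proof.* Let $n=\sum_iA_i^2$, which we may assume is at least $2$. Let $\Lambda_1$ be the probability simplex on the $n$ triples $(i,a,a')$.

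For $\lambda\in\Lambda_1$, let $x(\lambda)$ be a product distribution whose factor $x_i$ is stationary for the continuous-time chain with rates $\lambda_{i,a,a'}$. Stationarity gives, for every function $f$,

$$\sum_{a,a'}\lambda_{i,a,a'}\,x_i(a)\big(f(a')-f(a)\big)=0. \tag{11}$$

**Arms and estimates.** The learner keeps convex bodies $\Lambda_1\supseteq\dots\supseteq\Lambda_k$ and *arms* $x^j=x(\lambda^j)$, where $\lambda^j$ is the centroid of $\Lambda_j$. It plays mixtures of arms and records which arm produced each sample. If only the joint action is observed, it draws this label from its conditional law.

For an arm $x$ with $n_x$ samples, put $\beta_x=\sqrt{C\iota/(n_x+1)}$, where $\iota=\log(nK/\delta)$ and $C$ is a large constant. Let $\bar u_i(a;x)$ be the running minimum of the Hoeffding upper confidence bounds for $u_i(a,x_{-i})$, starting from $1$. With probability $1-\delta/2$, at all times,

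$$0\le x_i(a)\big(\bar u_i(a;x)-u_i(a,x_{-i})\big)\le\beta_x\quad\text{and}\quad\bar u_i(a;x)\ge u_i(a,x_{-i}).$$

Indeed, either $x_i(a)n_x=O(\iota)$, in which case $x_i(a)\le\beta_x$, or action $a$ has been sampled at least $x_i(a)n_x/2$ times.

Define $G(x)\in[-1,1]^n$ by

$$G_{i,a,a'}(x)=x_i(a)\big(\bar u_i(a';x)-\bar u_i(a;x)\big).$$

It has three properties.

1. The same vector formed with the true payoffs is at most $G(x)+\beta_x\mathbf 1$.
2. Every later value of $G(x)$ is at most the current $G(x)+\beta_x\mathbf 1$, because the estimates decrease and stay above the truth.
3. By (11), $\langle\lambda^j,G(x^j)\rangle=0$ at all times.

**The rule.** In each round, look for weights $\alpha$ on the arms such that

$$\sum_x\alpha_xG(x)\le2n^2\bar\beta\,\mathbf 1,\qquad\text{where }\bar\beta=\sum_x\alpha_x\beta_x.$$

If there are none, use the current estimates to make the cut

$$\Lambda_{k+1}=\{\lambda\in\Lambda_k:\langle\lambda,G(x^k)\rangle\ge-\beta_{x^k}\},$$

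and add the arm $x^{k+1}$. The new arm has $G=0$, so weights now exist. Publish

$$\mu=\sum_x\alpha_xx,\qquad U_i=\sum_{x,a}\alpha_xx_i(a)\bar u_i(a;x)+3n^3\bar\beta,\qquad b=4n^3\bar\beta.$$

By property 1, replacing one recommended action by another gains at most $3n^2\bar\beta$. So any modification gains at most $3n^3\bar\beta$. The first term of $U_i$ lies in $[u_i(\mu),u_i(\mu)+n\bar\beta]$. This proves the first part of (2).

**There are few arms.** When a cut is made, the minimax theorem gives $\lambda^*\in\Lambda_1$ with

$$\langle\lambda^*,G(x)\rangle>2n^2\beta_x\quad\text{for all existing arms }x.$$

Put $\zeta=(K+1)^{-1/2}$, so that $\zeta\le\beta_x$. By property 2, $\lambda^*$ satisfies every cut so far, including the new one, with slack at least $2\zeta$. Hence $\Lambda_{k+1}$ contains $(1-\zeta)\lambda^*+\zeta\Lambda_1$, and its volume is at least $\zeta^n\,\mathrm{vol}(\Lambda_1)$.

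On the other hand, $f=\langle\cdot,G(x^k)\rangle$ vanishes at the centroid of $\Lambda_k$ and exceeds $2n^2\beta_{x^k}$ at $\lambda^*\in\Lambda_k$. Two classical facts hold for an affine function that vanishes at the centroid of a convex body of dimension $n-1$:

- $-\min f\ge(\max f)/(n-1)$, by the Minkowski–Radon inequality.
- The set $\{f\le0\}$ has at least a $1/e$ fraction of the volume (Grünbaum, 1960).

Contract $\Lambda_k\cap\{f\le0\}$ toward a minimizer of $f$, with ratio $1-1/n$. The image has at least an $e^{-2}$ fraction of the volume of $\Lambda_k$, and $f<-2\beta_{x^k}$ on it. The cut removes this image.

Comparing the two volume bounds shows that there are $O(n\log(K+1))$ arms.

**The widths.** By Jensen's inequality, $b_t^2\le16n^6\sum_x\alpha_x\beta_x^2$. The last sum is the conditional mean of $\beta_x^2$ for the arm played in round $t$. The realized values of $\beta_x^2$ total $O(\iota\log(K+1))$ per arm, and each is at most $C\iota$. The martingale Chernoff bound now gives the second part of (2). ∎
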